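# Optimal Hypothesis Transfer Learning via Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hypothesis Transfer Learning (HTL), the target learner has to be accurate, and it has to be stable enough not to amplify the error of the source hypothesis. Least squares with a convex regularizer has the best possible stability, but the standard convex regularizers can converge slowly on non-convex models. We show that convexity is not the obstacle. For any $M$ candidate predictors in Gaussian noise, we construct a convex regularizer that matches the best candidate up to $2\sigma^2\log M/n$, and no estimator improves the constant 2. For any finite family of linear models, a single norm attains the model selection rate, with no condition on the design.

For random design, we convert any learning algorithm into a convex-regularized one with stability constant exactly one. Its excess risk is controlled by the average of the original learning curve, which preserves every rate $n^{-\alpha}$ with $\alpha<1$. A matching lower bound shows that the averaging is necessary. The conversion applies to every Lipschitz transformation function, invertible or not, and it chooses among transformation functions without validation data.

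## 1 Introduction

A transfer learner receives a hypothesis $\hat f^{so}$, trained on plentiful source data, and a small sample from a target domain. Du, Koushik, Singh and Póczos (2017) describe the relation between the domains by
$$f^{ta}(x)=G\big(f^{so}(x),w_G(x)\big),$$
where $G$ is a known *transformation function* and $w_G$ is a simple *auxiliary function*. They use $\hat f^{so}$ to turn target labels into labels for $w_G$, and then run a regression subroutine. An error in $\hat f^{so}$ perturbs these labels, so their general theorem asks the subroutine to be stable under changes of labels.

They verify stability for kernel smoothing and for kernel ridge regression (KRR). For KRR with parameter $\lambda$, their bound multiplies the squared source error by $\lambda^{-2}$. This leaves a basic question open: which auxiliary functions can be learned both stably and at the optimal rate?

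The difficulty already appears when we choose among $M$ fixed predictors, such as $M$ transformations of the source hypothesis. Picking the best fit is discontinuous in the labels. Least squares over the convex hull is stable, but it can lose order $n^{-1/2}$ against the best candidate, whereas the optimal loss is of order $\log M/n$. Subset selection and the Lasso show the same conflict on correlated features.

In this paper we remove the conflict. For $M$ candidates, it suffices to run least squares over the convex hull and charge a linear price for each candidate. The prices are chosen so that, *on pure noise, every candidate wins equally often*. Building on this idea, we obtain four results.

1. Every finite list of points has a convex regularizer, and every finite list of subspaces has a norm, that satisfies a sharp model selection oracle inequality. Its constant is optimal among all estimators (Theorem 1).
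2. Under an unknown feature distribution, these regularizers give algorithms that satisfy a sharp oracle inequality and never amplify a label perturbation (Theorem 2).
3. Any learner for the auxiliary function can be replaced by such an algorithm, for any Lipschitz transformation function or finite pool of them (Theorems 3 and 4). Neither the invertibility of $G$ nor the unbiased label transformation required by Du et al. is needed.
4. This replacement turns the learning curve into its average, and the loss is unavoidable (Theorem 5).

Section 2 gives the setting and earlier work. Section 3 constructs the regularizers and the algorithm. Sections 4 and 5 state the risk bounds, and Section 6 states the lower bounds. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ i.i.d. target examples $\mathcal T=\{(X_i,Y_i)\}_{i=1}^n$. The features have an arbitrary unknown distribution $P$. The labels are bounded, and we rescale them to $[0,1]$. Let $f^{ta}(x)=\mathbf E[Y\mid X=x]$. The expected excess risk of an estimator is
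$$\mathcal E(\hat f)=\mathbf E\|\hat f-f^{ta}\|_P^2,$$
where $\|\cdot\|_P$ is the norm of $L_2(P)$. Source hypotheses are independent of the target data, so we treat them as fixed.

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $Z$ for a vector with law $\gamma$. Logarithms are natural.

### 2.2 Stability

An algorithm may also use coin flips and $n$ unlabeled points drawn from $P$. We denote these together by $U$.

**Definition 1.** An algorithm $\mathcal A$ is *$\Lambda$-stable* if, for every $P$ and any two data sets $\mathcal T,\widetilde{\mathcal T}$ with the same features and with label vectors $y,\tilde y$,
$$\mathbf E_U\|\mathcal A(\mathcal T,U)-\mathcal A(\widetilde{\mathcal T},U)\|_P^2\le\frac{\Lambda^2}{n}|y-\tilde y|^2 .$$

The smallest useful constant is $\Lambda=1$. If $\Lambda<1$, the triangle inequality forces a root mean squared error of at least $(1-\Lambda)/2$ on one of the constant functions $0$ and $1$, for every $n$.

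Du et al. use the condition
$$\|\mathcal A(\mathcal T)-\mathcal A(\widetilde{\mathcal T})\|_\infty\le\sum_i c_i|y_i-\tilde y_i|.\tag{1}$$
It implies Definition 1 whenever $n\sum_i c_i^2\le\Lambda^2$. Proposition 1 explains why we replace the supremum norm.

### 2.3 Convex Regularization

For a closed proper convex function $\Omega$ on $\mathbb R^n$, regularized least squares is the map
$$\operatorname{prox}_\Omega(v)=\arg\min_u\ |v-u|^2+2\Omega(u).$$
If $u=\operatorname{prox}_\Omega(v)$, then $v-u$ is a subgradient of $\Omega$ at $u$. Adding the subgradient inequalities for two inputs gives
$$|u-\tilde u|^2\le\langle u-\tilde u,\,v-\tilde v\rangle.\tag{2}$$
In particular, the map is 1-Lipschitz, and $u_i$ is nondecreasing in $v_i$.

### 2.4 Related work

Kuzborskij and Orabona (2013) connected HTL with algorithmic stability. Cai and Pu (2024) and Lin and Reimherr (2024, 2025) obtained minimax or nearly minimax transfer rates for smoothness classes, and the last of these papers allows general transformations. We do not claim these rates as new. Breiman (1996) drew attention to the instability of model selection. Chakraborty, Luo and Barber (2026) study the cost of stability under replacement of one example in four estimation problems. Barber and Samworth (2026) obtain stability through ensembling.

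The closest results concern aggregation. In Gaussian noise, exponential weights (Leung and Barron, 2006) and $Q$-aggregation (Dai, Rigollet and Zhang, 2012) match the best of $M$ candidates up to $4\sigma^2\log M/n$. See Lecué and Rigollet (2014) and Mourtada, Vaškevičius and Zhivotovskiy (2023) for random design and localized bounds.

$Q$-aggregation with parameter $\nu$ has a convex objective but a concave penalty. It is $1/(1-\nu)$-Lipschitz, and its guarantee grows like $1/\nu$ as $\nu\to0$. Unpenalized least squares over the convex hull is suboptimal (Lecué and Mendelson, 2009). For lists of subspaces, Birgé and Massart (2001) use non-convex dimension penalties. Zhang, Wainwright and Jordan (2017) show that coordinate-separable convex penalties cannot give the fast sparse regression rate on all designs.

We borrow several tools. The existence of prices is the semi-discrete transport theorem of Aurenhammer, Hoffmann and Aronov (1998). Bounding the error by the distance from the noise to a subdifferential follows Oymak and Hassibi (2016), and the sharp form follows Bellec (2018). Our random design argument combines leave-one-out prediction with a dummy label (Forster and Warmuth, 2002) and a covariance penalty (Efron, 2004). The relation between cumulative risk and description length is classical; see Yang and Barron (1999).

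The new step is to use the transport potential *as the regularizer* and to analyze it with Talagrand's (1996) transport inequality.

## 3 Transport Regularizers

A *model list* in $\mathbb R^n$ is a finite family $(V_j,q_j)$ with $q_j\in(0,1)$ and $\sum_jq_j\le1$. We allow two kinds:

- every $V_j$ is a point $\{\theta_j\}$, in which case we set $k_j=0$;
- every $V_j$ is a linear subspace of dimension at most $k_j$, where $k_j\ge1$.

The *complexity* of model $j$ is
$$\kappa_j=2\Big(\sqrt{k_j}+\sqrt{\log(1/q_j)}\Big)^2 .$$

For points, the regularizer is explicit. Merge repeated points, adding their weights, and rescale the weights to sum to one. This can only lower the complexities. Given prices $c_j\in\mathbb R$, the *cell* of $\theta_j$ is the set of noise vectors on which it wins:
$$C_j=\{z:\ \langle z,\theta_j\rangle-c_j\ge\langle z,\theta_i\rangle-c_i\ \text{ for all }i\}.$$
By Lemma 1 in the appendix, there are prices with $\gamma(C_j)=q_j$ for every $j$. With these prices, define
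$$\Omega(u)=\min\Big\{\sum_j\lambda_jc_j:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_j\theta_j=u\Big\},\tag{3}$$
and set $\Omega=+\infty$ outside the convex hull. Regularized least squares is then a quadratic program over the simplex.

**Example: Orthogonal Candidates.** Give equal weights to $0,\pm e_1,\dots,\pm e_n$. We may take price $0$ for the origin and a common price $t$ for the other points, where $\gamma([-t,t]^n)=1/(2n+1)$. Then (3) is the Lasso penalty $t\|u\|_1$, restricted to the unit $\ell_1$ ball.

For subspaces, we construct a norm from regularizers of this type by a minimax argument (Appendix A.2).

### 3.1 A Meta Algorithm

To predict at a new point, we put it in a *pool* of $n$ feature vectors, about half of which carry labels. A *list rule* assigns a model list to each pool, measurably. For subspace lists we keep $k_j$ and $q_j$ the same for all pools. The source hypothesis and the transformation function enter only through the list rule.

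**Algorithm 1: Transfer by convex regularization**

*Inputs:* the sample $\mathcal T$, unlabeled points $X_1',\dots,X_n'$, a list rule, and a query $x$.

1. Draw independent fair bits $\eta_1,\dots,\eta_n$ and a uniform index $I$. Reset $\eta_I=0$.
2. Form the pool. Position $I$ holds $x$. Any other position $i$ holds $X_i$ if $\eta_i=1$, and $X_i'$ if $\eta_i=0$.
3. Let $\Omega$ be the regularizer of the pool's model list.
4. Set $v_i=2\eta_iY_i$ and compute $u=\operatorname{prox}_{\sigma\Omega}(v)$ with $\sigma=\sqrt{8\pi}$.
5. Output $\hat f^{ta}(x)=u_I$, clipped to $[0,1]$.

## 4 Excess Risk Analyses

We begin with fixed design.

**Theorem 1.** *For every model list in $\mathbb R^n$ there is a closed proper convex $\Omega$ such that, for all $\mu\in\mathbb R^n$ and $\sigma>0$,*
$$\mathbf E\big|\operatorname{prox}_{\sigma\Omega}(\mu+\sigma Z)-\mu\big|^2\le\min_j\big\{\operatorname{dist}(\mu,V_j)^2+\sigma^2\kappa_j\big\}.$$
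*For points, $\Omega$ is given by (3). For subspaces, $\Omega$ can be taken to be a norm. The factor 2 in $\kappa_j$ cannot be replaced by a smaller universal constant, even if arbitrary estimators are allowed.*

For $M$ points with equal weights, the remainder per observation is $2\sigma^2\log M/n$.

For sparse regression, take any design with $d$ columns, and give equal weights to the spans of all sets of $k$ columns. Theorem 1 gives a norm on the fitted values whose remainder per observation is
$$(2+o(1))\,\sigma^2k\log(d/k)/n\qquad\text{as }d/k\to\infty .$$
No restricted eigenvalue condition or bound on the coefficients is needed. Even the constant equals the minimax constant for an orthogonal design (Donoho, Johnstone, Hoch and Stern, 1992).

The next theorem carries the result over to random design.

**Theorem 2.** *For every list rule, Algorithm 1 is 1-stable, and*
$$\mathcal E(\hat f^{ta})\le\frac1n\,\mathbf E\min_j\big\{\operatorname{dist}(\mu,V_j)^2+26\,\kappa_j\big\}.$$
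*The expectation is over a pool of $n$ independent points from $P$. The list is the one assigned to that pool, and $\mu$ is the vector of values of $f^{ta}$ on it.*

**Remark.** Only the stability statement needs the unlabeled sample. The proof of the risk bound is unchanged if we take $X_i'=X_i$.

### 4.1 Linear Auxiliary Models

Let $\mathcal V_j$ be finitely many linear spaces of functions, with dimensions at most $k_j$ and weights $q_j$. Use their restrictions to the pool as the model list. Theorem 2 gives
$$\mathcal E(\hat f^{ta})\le\min_j\Big\{\inf_{g\in\mathcal V_j}\|g-f^{ta}\|_P^2+\frac{104\,(k_j+\log(1/q_j))}{n}\Big\}.\tag{4}$$
The functions in $\mathcal V_j$ need not be bounded.

**Example: Offset and Scale Transfer.** Suppose the auxiliary function lies in a $k$-dimensional space $\mathcal W$. The space $\mathbb R\hat f^{so}+\mathcal W$ covers all the transformations $G(a,b)=\alpha a+b$ at once. The space $\hat f^{so}\cdot\mathcal W$ covers $G(a,b)=ab$, even when the source function has zeros.

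**Example: Many Sources.** Given $d$ source hypotheses, (4) competes with their best $k$-term linear combination at cost $O(k\log(ed/k)/n)$. This holds however strongly the sources are correlated.

### 4.2 Arbitrary Learners

We now drop all structure on the auxiliary function except boundedness. After an affine change of the second argument of $G$, we may assume that it takes values in $[1/4,3/4]$.

Let $\mathcal A$ be any regression algorithm, defined for every sample size $t\ge0$. For a function $w$ with values in $[1/4,3/4]$, let $r_t(w)$ be the excess risk of $\mathcal A$ on $t$ examples with features from $P$ and binary labels of mean $w(X)$. Any guarantee for $\mathcal A$ that holds for all labels in $[0,1]$ bounds $r_t(w)$. The *averaged learning curve* is
$$\bar r_n(w)=\frac1n\Big(1+\sum_{t=0}^{n-1}r_t(w)\Big).$$

**Assumption 1.** $|G(a,b)-G(a,b')|\le L|b-b'|$ for all $a$ and all $b,b'\in[1/4,3/4]$.

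Define
$$B(w)=\Big(\|G(\hat f^{so},w)-f^{ta}\|_P+8L\sqrt{\bar r_n(w)}\Big)^2+832\,\bar r_n(w).$$

**Theorem 3.** *Under Assumption 1, there is a list rule depending only on $n,\mathcal A,G$ and $\hat f^{so}$ for which Algorithm 1 is 1-stable and, for every target distribution,*
$$\mathcal E(\hat f^{ta})\le\inf_w B(w).$$

Suppose that $f^{ta}=G(f^{so},w_G)$, that $G$ is also $L$-Lipschitz in its first argument, and that $r_t(w_G)=O(t^{-\alpha})$ with $\alpha<1$. Then
$$\sqrt{\mathcal E(\hat f^{ta})}\le L\|\hat f^{so}-f^{so}\|_P+O(n^{-\alpha/2}).$$
The coefficient of the source error is the one we would get by knowing $w_G$ exactly and plugging it into $G$.

In the KRR setting of Du et al., this gives excess risk
$$O\Big(n_{so}^{-\beta_{so}/(\beta_{so}+p)}+n^{-\beta_{w_G}/(\beta_{w_G}+p)}\Big),$$
where $n_{so}$ is the source sample size, $p$ is the eigenvalue decay parameter, and the $\beta$'s are the approximation exponents. Their bound has an extra factor $n^{2/(\beta_{w_G}+p)}\log n$ in the first term. Theorem 3 applies equally when $\mathcal A$ is a tree, a neural network or a subset search.

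Taking $G(a,b)=b$ gives a statement about ordinary regression. *For any family of feature distributions and regression functions in this model, every rate $n^{-\alpha}$ with $\alpha<1$ that some algorithm attains is also attained by 1-stable convex regularization.*

## 5 Finding the Best Transformation Function

Choosing a transformation function by validation would make the output discontinuous in the labels. We instead merge the model lists and use a single regularizer.

**Theorem 4.** *Consider $M$ triples $(G_i,\hat f_i^{so},\mathcal A_i)$, where $G_i$ satisfies Assumption 1 with constant $L_i$. Let $B_i$ be the corresponding bounds. There is a list rule for which Algorithm 1 is 1-stable and, for every target distribution,*
$$\mathcal E(\hat f^{ta})\le\min_i\inf_wB_i(w)+\frac{52\log M}{n}.$$

**Remark 1.** Including $G(a,b)=b$ protects against negative transfer. Every target-only rate $n^{-\alpha}$ with $\alpha<1$ is retained, whatever the source hypotheses are.

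**Remark 2.** A term of order $\log M/n$ is necessary even for $M$ fixed predictors and without any stability requirement (Tsybakov, 2003).

## 6 Lower Bounds

Theorem 3 uses the average of the learning curve, which can exceed its last value. The next theorem shows that stability with constant one forces this.

**Theorem 5.** *Let $P$ be any distribution on $\mathbb N$, with masses $p_j$, and put $S_n=\sum_j\min(p_j,1/n)$. Let $\mathcal W$ consist of all functions with values in $\{1/4,3/4\}$.*

*(a) There is an algorithm such that, for all $w\in\mathcal W$,*
$$r_t(w)\le\tfrac14\sum_jp_j(1-p_j/9)^t\qquad\text{and}\qquad\bar r_n(w)\le4S_n .$$

*(b) Every 1-stable algorithm has excess risk at least $S_n/175$ on some target distribution with marginal $P$ and $f^{ta}\in\mathcal W$.*

So on this class Theorem 3 is tight up to a universal constant, for every discrete $P$. When $p_j=2^{-j}$, the algorithm in (a) has risk $O(1/n)$, while the best 1-stable algorithm has risk of order $\log n/n$.

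Finally, no comparable theory is possible under condition (1), even for linear models.

**Proposition 1.** *Let $P$ be uniform on $\{\pm1\}^d$, and let $w_\theta(x)=\frac12+\frac{\langle\theta,x\rangle}{4d}$ for $\theta\in[-1,1]^d$. Suppose an algorithm satisfies (1) with $\sum_ic_i\le\sqrt{d/(72\log 2n)}$ for all features. Then its excess risk is at least $1/(96d)$ for some $w_\theta$, even with noiseless labels.*

For $d\asymp n^{1/3}$ this lower bound is of order $n^{-1/3}$, whereas (4) gives $O(n^{-2/3})$.

## 7 Conclusion and Future Works

Stability does not restrict the nonparametric rates available to hypothesis transfer. Convex regularization attains these rates without amplifying label errors, and it also attains the optimal constant for model selection.

Our results are statistical. Program (3) has one variable per candidate, but the lists in Theorem 3 can be exponentially long, and the norm in Theorem 1 comes from an existence proof. It remains open which models have an efficiently computable optimal norm. High-probability bounds under random design are also open.

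## A Proofs

### A.1 Supporting Lemmas

We use the following result of Talagrand (1996).

**Transport inequality.** *For every probability measure $\nu$ on a Euclidean space, there is a coupling of a standard Gaussian $Z$ and $Z'\sim\nu$ with $\mathbf E|Z-Z'|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.*

**Lemma 1.** *For distinct points $\theta_j$ and a positive probability vector $q$, there are prices with $\gamma(C_j)=q_j$ for all $j$.*

*Proof.* Consider the convex function
$$F(c)=\mathbf E\max_j(\langle Z,\theta_j\rangle-c_j)+\sum_jq_jc_j .$$
It is unchanged when a constant is added to all prices. By Jensen's inequality, $F(c)\ge\sum_jq_j(c_j-\min_ic_i)$. Hence $F$ attains its minimum. Since the points are distinct, ties have probability zero. So $F$ is differentiable, with $\partial_jF=q_j-\gamma(C_j)$, and these derivatives vanish at a minimizer. ∎

For convex $\Omega$ and a point $\theta$ with $\Omega(\theta)<\infty$, define
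$$s_\Omega(\theta,z)=\sup_{h\ne0}\frac{\big[\langle z,h\rangle-\Omega(\theta+h)+\Omega(\theta)\big]_+}{|h|},\qquad D(\Omega,\theta)=\mathbf E\,s_\Omega(\theta,Z)^2 .$$
The function $s_\Omega(\theta,\cdot)$ is convex and nonnegative. If $z'$ is a subgradient of $\Omega$ at $\theta$, then
$$s_\Omega(\theta,z)\le|z-z'|.\tag{5}$$

**Lemma 2.** *Let $u=\operatorname{prox}_{\sigma\Omega}(\mu+\xi)$ and $\Omega(\theta)<\infty$. For $a\in\{0,1\}$,*
$$|u-\mu|^2+2a\langle\xi,u-\theta\rangle\le|\theta-\mu|^2+\sigma^2s_\Omega\big(\theta,(1+a)\xi/\sigma\big)^2 .$$

*Proof.* The vector $\mu+\xi-u$ is a subgradient of $\sigma\Omega$ at $u$. Therefore
$$\langle u-\mu,u-\theta\rangle+a\langle\xi,u-\theta\rangle\le(1+a)\langle\xi,u-\theta\rangle-\sigma\Omega(u)+\sigma\Omega(\theta)\le\sigma s|u-\theta|,$$
where $s=s_\Omega(\theta,(1+a)\xi/\sigma)$. Multiply by two and substitute
$$2\langle u-\mu,u-\theta\rangle=|u-\mu|^2+|u-\theta|^2-|\theta-\mu|^2 .$$
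The claim follows from $2\sigma s|u-\theta|-|u-\theta|^2\le\sigma^2s^2$. ∎

### A.2 Proof of Theorem 1

We will construct $\Omega$ such that
$$D(\Omega,\theta)\le\kappa_j\quad\text{for all }j\text{ and all }\theta\in V_j.\tag{6}$$
Lemma 2 with $a=0$ then gives the risk bound.

**Points.** Let $\Omega$ be given by (3), and let $z'\in C_j$. Then $c_i\ge c_j+\langle z',\theta_i-\theta_j\rangle$ for all $i$. Averaging with weights $\lambda_i$ gives
$$\Omega(u)\ge c_j+\langle z',u-\theta_j\rangle\ge\Omega(\theta_j)+\langle z',u-\theta_j\rangle .$$
So every point of $C_j$ is a subgradient at $\theta_j$. The measure $\gamma(\cdot\mid C_j)$ has divergence $\log(1/q_j)$ from $\gamma$. The transport inequality and (5) give $D(\Omega,\theta_j)\le2\log(1/q_j)$.

**Subspaces.** Put $\ell_j=\log(1/q_j)$ and $\tau=\min_j\sqrt{k_j\ell_j}>0$. Since $4-2\sqrt2>1$,
$$2k_j+2\sqrt{2k_j\ell_j}+2\ell_j\le\kappa_j-\tau.\tag{7}$$
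Choose $K$ so large that
$$\Big(\mathbf E(|Z|+K)^4\cdot\frac{\Pr(|Z|>K)}{\min_jq_j}\Big)^{1/2}\le\frac\tau2.\tag{8}$$

Let $\mathcal K$ be the set of convex $K$-Lipschitz functions on $\mathbb R^n$ that vanish at $0$. It is convex, and it is compact and metrizable under locally uniform convergence. On $\mathcal K$ we have $s_\Omega(\theta,z)\le|z|+K$, so $D$ is bounded. The definition shows that $D$ is convex in $\Omega$. By Fatou's lemma, it is jointly lower semicontinuous in $(\Omega,\theta)$.

For $\theta\in\bigcup_jV_j$, write $\kappa(\theta)=\min\{\kappa_j:\theta\in V_j\}$.

*Step 1: a bound on average.* Let $S\subset\bigcup_jV_j$ be finite, and let $\lambda$ be a positive probability vector on $S$. We claim that some $\Omega\in\mathcal K$ satisfies
$$\sum_{\theta\in S}\lambda(\theta)\big(D(\Omega,\theta)-\kappa(\theta)\big)\le-\tau/2.\tag{9}$$

Partition $S$ into sets $S_j\subset V_j$ by assigning each point to an index that attains $\kappa(\theta)$. Give $\theta\in S_j$ a weight proportional to $q_j\lambda(\theta)/\lambda(S_j)$. The normalizing sum is at most one. Lemma 1 supplies prices $c_\theta$ and cells $C_\theta$ for these weights. Define
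$$\varphi(z)=\max_{\theta\in S}(\langle z,\theta\rangle-c_\theta),\qquad\Omega(u)=\max_{|z|\le K}(\langle z,u\rangle-\varphi(z)).$$
Up to an additive constant, which does not affect $D$, this function belongs to $\mathcal K$.

We have $\Omega(\theta)\le c_\theta$ for $\theta\in S$. If $z'\in C_\theta$ and $|z'|\le K$, then also $\Omega(u)\ge c_\theta+\langle z',u-\theta\rangle$ for all $u$. So such a $z'$ is a subgradient at $\theta$.

Fix $j$ with $S_j$ nonempty. Let $Z'$ be a standard Gaussian conditioned on $\bigcup_{\theta\in S_j}C_\theta$, a set of measure at least $q_j$. Let $\Theta\in S_j$ be the point whose cell contains $Z'$. Its law is $\lambda(\cdot\mid S_j)$.

Decompose $Z'=Z_1'+Z_2'$ along $V_j$ and $V_j^\perp$. Almost surely, $\Theta$ is the unique maximizer of $\langle Z_1',\theta\rangle-c_\theta$ over $S_j$. Thus *$\Theta$ is a function of $Z_1'$ alone*, however large $S_j$ is.

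Let $\alpha$ be the divergence of the law of $Z_1'$ from the standard Gaussian on $V_j$. Let $\beta$ be the expected divergence of the conditional law of $Z_2'$ given $Z_1'$ from the standard Gaussian on $V_j^\perp$. The chain rule gives $\alpha+\beta\le\ell_j$. By convexity of the divergence, conditioning on $\Theta$ instead of $Z_1'$ gives an expected divergence of at most $\beta$.

For each value of $\Theta$, use the transport inequality to couple $Z_2'$ with a standard Gaussian $Z_2$ on $V_j^\perp$. Then $\mathbf E|Z_2-Z_2'|^2\le2\beta$. Let $Z_1$ be a standard Gaussian on $V_j$, independent of everything else. The vector $Z=Z_1+Z_2$ is standard Gaussian and independent of $\Theta$.

The transport inequality on $V_j$ and Minkowski's inequality give $\mathbf E|Z_1'|^2\le(\sqrt{k_j}+\sqrt{2\alpha})^2$. By (7),
$$\mathbf E|Z-Z'|^2\le k_j+\big(\sqrt{k_j}+\sqrt{2\alpha}\big)^2+2\beta\le\kappa_j-\tau .$$
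When $|Z'|\le K$, (5) gives $s_\Omega(\Theta,Z)\le|Z-Z'|$. Otherwise we use $s_\Omega(\Theta,Z)\le|Z|+K$. By Cauchy–Schwarz and (8),
$$\sum_{\theta\in S_j}\lambda(\theta\mid S_j)D(\Omega,\theta)=\mathbf E\,s_\Omega(\Theta,Z)^2\le\kappa_j-\tau/2 .$$
Multiplying by $\lambda(S_j)$ and summing over $j$ proves (9).

*Step 2: a bound at every point.* Since $D$ is bounded, the minimum over $\mathcal K$ of the left side of (9) is continuous in $\lambda$. It is therefore at most $-\tau/2$ for every probability vector on $S$.

That expression is linear in $\lambda$, and convex and lower semicontinuous on the compact convex set $\mathcal K$. Sion's minimax theorem gives one $\Omega\in\mathcal K$ with $D(\Omega,\theta)\le\kappa(\theta)-\tau/2$ for all $\theta\in S$. By the finite intersection property, the compact convex set
$$\mathcal K_0=\Big\{\Omega\in\mathcal K:\ D(\Omega,\theta)\le\kappa(\theta)-\tau/2\ \text{ for all }\theta\in\textstyle\bigcup_jV_j\Big\}$$
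is nonempty.

*Step 3: a norm.* For $t\ne0$, put $(R_t\Omega)(u)=\Omega(tu)/|t|$. A change of variables gives
$$s_{R_t\Omega}(\theta,z)=s_\Omega\big(t\theta,\operatorname{sign}(t)z\big).$$
Since $\kappa(t\theta)=\kappa(\theta)$ and $Z$ is symmetric, $R_t$ maps $\mathcal K_0$ into itself. These maps are continuous and linear, and they commute. By the Markov–Kakutani theorem they have a common fixed point in $\mathcal K_0$.

A fixed point is convex and absolutely homogeneous, so it is a seminorm. Adding $\varepsilon|u|$ makes it a norm and increases $\sqrt D$ by at most $\varepsilon$. For small $\varepsilon>0$, (6) holds.

**Optimality of the constant.** Take $\sigma=1$ and $n=M$. Let $\theta_j=ae_j$ with $a^2=2(1-\delta)\log M$, where $\delta\in(0,1)$ is fixed. Under the uniform prior, when the truth is $\theta_1$, its posterior probability $\rho$ satisfies
$$\rho\le\exp\Big(a\big(a+Z_1-\max_{j>1}Z_j\big)\Big).$$
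As $M\to\infty$, $\max_{j>1}Z_j/\sqrt{2\log M}\to1$ in probability, so $\rho\to0$ in probability. The first coordinate of the posterior mean is $a\rho$. By symmetry, the Bayes risk is at least
$$a^2\,\mathbf E(1-\rho)^2=(2-2\delta-o(1))\log M .$$
Since $\delta$ is arbitrary, no constant below 2 is possible. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $Y\in[0,1]$ have mean $\mu$, let $\eta$ be an independent fair bit, and put $v=2\eta Y$. Let $\psi:[0,2]\to\mathbb R$ be nondecreasing, and let $\bar\psi$ be $\psi$ clipped to $[0,1]$. Then*
$$(\bar\psi(0)-\mu)^2\le\mathbf E(\psi(v)-\mu)^2+2\,\mathbf E[(v-\mu)\psi(v)].$$

*Proof.* We use the fact that two nondecreasing functions of one random variable have nonnegative covariance. Replacing $\psi$ by $\bar\psi$ does not increase the first term on the right. It does not increase the second, because $\mathbf Ev=\mu$ and $\psi-\bar\psi$ is nondecreasing. So we may assume $\psi=\bar\psi$.

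Put $g(v)=\psi(v)-\psi(0)\ge0$. Since $\psi\ge0$,
$$(\psi(0)-\mu)^2-(\psi(v)-\mu)^2=g(v)\big(2\mu-\psi(0)-\psi(v)\big)\le2\mu g(v).$$
On the other hand,
$$\mathbf E[(v-\mu)\psi(v)]=\tfrac12\mathbf E[(2Y-\mu)g(2Y)]\ge\tfrac\mu2\,\mathbf Eg(2Y)=\mu\,\mathbf Eg(v).$$
Combining the two displays proves the lemma. ∎

For both parts of the theorem, consider an auxiliary experiment in which no bit is reset and no query is inserted. Position $i$ of the pool holds $X_i$ if $\eta_i=1$ and $X_i'$ otherwise. A query drawn from $P$ has the same law as $X_i'$. Hence Algorithm 1 on a random query, given $I=i$, has the law of this experiment given $\eta_i=0$.

**Stability.** Fix the labeled features and two label vectors $y,\tilde y$. Both runs use the same pool, and hence the same regularizer. Let $\Delta$ be the difference of their solutions. By (2),
$$|\Delta|^2\le2\sum_i\eta_i(y_i-\tilde y_i)\Delta_i\le\sum_i\eta_i(y_i-\tilde y_i)^2+\sum_i\eta_i\Delta_i^2 .$$
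Thus $\sum_i(1-\eta_i)\Delta_i^2\le\sum_i\eta_i(y_i-\tilde y_i)^2$. Clipping does not increase distances, so the left side of Definition 1 is at most
$$\frac1n\sum_i\mathbf E[\Delta_i^2\mid\eta_i=0]=\frac2n\,\mathbf E\sum_i(1-\eta_i)\Delta_i^2\le\frac1n|y-\tilde y|^2 .$$

**Risk.** Now let the sample be random. The pool is i.i.d. from $P$ and independent of $\eta$. Condition on the pool.

The coordinates $v_i$ are independent, and each has the form in Lemma 3, with mean $\mu_i$. Put $\xi=v-\mu$. With the other coordinates fixed, $u_i$ is nondecreasing in $v_i$ by (2). Apply Lemma 3 to each coordinate, and let $\bar u$ be the clipped solution. Since $\mathbf E\xi=0$, for every $\theta\in V_j$ we get
$$\sum_i\mathbf E[(\bar u_i-\mu_i)^2\mid\eta_i=0]\le\mathbf E\big[|u-\mu|^2+2\langle\xi,u-\theta\rangle\big]\le|\theta-\mu|^2+\sigma^2\,\mathbf E\,s_\Omega(\theta,\zeta)^2,$$
where $\zeta=2\xi/\sigma$. The last step is Lemma 2 with $a=1$.

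The coordinates of $\zeta$ are independent and centered, with $|\zeta_i|\le4/\sigma=\sqrt{2/\pi}$. Given $\zeta$, draw independent signs with means $\zeta_i\sqrt{\pi/2}$, and multiply them by the absolute values of independent standard normal variables. The resulting vector $Z$ is standard Gaussian, and $\mathbf E[Z\mid\zeta]=\zeta$. By Jensen's inequality and (6),
$$\mathbf E\,s_\Omega(\theta,\zeta)^2\le D(\Omega,\theta)\le\kappa_j .$$
Minimize over $j$ and $\theta$, average over the pool, and divide by $n$. Since $\sigma^2=8\pi<26$, the bound follows.

**Measurability.** For points, split the pools according to which candidates coincide. The function $F$ of Lemma 1 is measurable in the pool and continuous in $c$, so it has a measurable minimizer.

For subspaces, $K$ and $\varepsilon$ do not depend on the pool. By joint lower semicontinuity of $D$, the pairs consisting of spanning matrices and a seminorm in the corresponding $\mathcal K_0$ form a closed set. Its sections are nonempty subsets of the compact metric space $\mathcal K$. The Kuratowski–Ryll-Nardzewski theorem gives a measurable choice. ∎

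### A.4 Proofs of Theorems 3 and 4

We turn $\mathcal A$ into a list of points. Averaging over its internal randomness and clipping do not increase its risk. So we may assume that it is deterministic, with values in $[1/4,3/4]$.

Fix a pool $x_1,\dots,x_n$. For $b\in\{0,1\}^n$, let $a_t(b)$ be the prediction of $\mathcal A$ at $x_t$ after training on $(x_i,b_i)_{i<t}$. Write $a(b)=(a_t(b))_{t\le n}$. Let $Q$ be the law on $\{0,1\}^n$ under which $b_t$ is Bernoulli with mean $a_t(b)$, given the earlier bits.

**The list.** For $m\in\{1,\dots,n\}$, call $b$ *$m$-heavy* if
$$Q\big\{b':|a(b')-a(b)|\le2\sqrt m\big\}\ge e^{-7m}.$$
Among the vectors $a(b)$ with $b$ being $m$-heavy, choose a maximal set $\mathcal N_m$ whose pairwise distances exceed $4\sqrt m$. We choose greedily in lexicographic order, which is measurable in the pool.

The balls of radius $2\sqrt m$ around these vectors are disjoint, so $|\mathcal N_m|\le e^{7m}$. For each $m$ and each $a\in\mathcal N_m$, put the point
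$$\big(G(\hat f^{so}(x_t),a_t)\big)_{t\le n}$$
in the list with weight $e^{-8m}$. The weights sum to less than $\sum_{m\ge1}e^{-m}<1$.

**Approximation.** Fix $w$, and put $\omega=(w(x_t))_{t\le n}$. Let $\rho$ be the product of the Bernoulli laws with means $\omega_t$. Define
$$R=\mathbf E_{b\sim\rho}|a(b)-\omega|^2,\qquad m=\lfloor2R\rfloor+1 .$$
Since $R\le n/4$, we have $m\le n$.

The divergence between Bernoulli laws with means $\omega_t$ and $a_t$ is at most $(\omega_t-a_t)^2/(a_t(1-a_t))$. The chain rule therefore gives $\mathrm{KL}(\rho\|Q)\le16R/3$.

Let $E=\{b:|a(b)-\omega|^2\le m\}$. Markov's inequality gives $\rho(E)\ge1/2$. Data processing gives $\mathrm{KL}(\rho\|Q)\ge\rho(E)\log(1/Q(E))-\log2$. Hence
$$\log\frac1{Q(E)}\le\frac{16}3m+2\log2\le7m .$$
It follows that every $b\in E$ is $m$-heavy. By maximality, some $a\in\mathcal N_m$ satisfies $|a-\omega|\le5\sqrt m$.

By Assumption 1, the corresponding list point is within $5L\sqrt m$ of the vector of values of $G(\hat f^{so},w)$ on the pool. Its complexity is $16m$.

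**Risk.** For a random pool, $\mathbf ER=\sum_{t<n}r_t(w)$, so $\mathbf Em\le2n\bar r_n(w)$. Theorem 2 and Minkowski's inequality give
$$\mathcal E(\hat f^{ta})\le\Big(\|G(\hat f^{so},w)-f^{ta}\|_P+5L\sqrt{2\bar r_n(w)}\Big)^2+26\cdot32\,\bar r_n(w)\le B(w).$$
The list does not depend on $w$, so we may take the infimum. This proves Theorem 3.

For Theorem 4, take the union of the $M$ lists and divide all weights by $M$. Each complexity grows by $2\log M$, which adds $52\log M/n$ to the bound. ∎

### A.5 Proof of Theorem 5

(a) At each atom, predict whichever of $1/4$ and $3/4$ is closer to the mean of the labels observed there. Break ties, and treat unseen atoms, arbitrarily. By Hoeffding's inequality, the probability of a mistake after $k$ observations is at most $e^{-k/8}$.

At atom $j$ we have $k\sim\mathrm{Binomial}(t,p_j)$. Since $1-e^{-1/8}\ge1/9$, the probability of a mistake is at most $(1-p_j/9)^t$. A mistake costs $p_j/4$, which gives the bound on $r_t$. Also,
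$$\sum_{t<n}p_j(1-p_j/9)^t\le\min(np_j,9).$$
Since $S_n\ge1/n$, we obtain $\bar r_n\le1/n+9S_n/4\le4S_n$.

(b) Draw the values $w(j)$ independently and uniformly from $\{1/4,3/4\}$. At atom $j$, let the label be $w(j)\pm1/4$ with equal probabilities.

Fix an atom $j$ with $p_j>0$, and condition on the values of $w$ elsewhere. Let $w^0$ and $w^1$ be the two completions, with values $1/4$ and $3/4$ at $j$. Put $\delta=\min\{1,(np_j)^{-1/2}\}$.

Modify both distributions by raising the probability of the label $1/2$ at atom $j$ to $(1+\delta)/2$. Couple the two modified samples so that they have the same features, and the same labels away from $j$. At $j$, let the pair of labels be $(1/2,1/2)$ with probability $\delta$. Otherwise let it be $(0,1/2)$ or $(1/2,1)$, with equal probabilities.

Under this coupling, $\mathbf E|y-\tilde y|^2/n=p_j(1-\delta)/4$. By 1-stability, the two predictions at $j$ differ by at most $\frac12\sqrt{1-\delta}$ in mean absolute value.

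Let $d_i$ be the mean of $|\hat f(j)-w^i(j)|$ under the $i$th modified distribution. The triangle inequality gives
$$d_0+d_1\ge\tfrac12\big(1-\sqrt{1-\delta}\big)\ge\delta/4 .$$
The likelihood ratio of a modified sample to the original one has second moment $(1+p_j\delta^2)^n\le e$. By Cauchy–Schwarz, the mean squared error at $j$ under the $i$th original distribution is at least $d_i^2/e$. Its average over $i$ is at least $\delta^2/(64e)$.

Multiply by $p_j$ and sum over $j$. The Bayes risk is at least $S_n/(64e)>S_n/175$. ∎

### A.6 Proof of Proposition 1

Put $c=\sqrt{d/(72\log2n)}$. Draw $\theta$ uniformly from $[-1,1]^d$, and draw a query $X\sim P$. For fixed features and query, let $F(\theta)$ be the prediction minus $1/2$ when the labels are $w_\theta(X_i)$.

By (1), $F$ is Lipschitz. Wherever it is differentiable,
$$|\langle\nabla F,h\rangle|\le\frac c{4d}\max_i|\langle h,X_i\rangle|\quad\text{for all }h.$$
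Integration by parts in each coordinate gives $\mathbf E[\langle\theta,X\rangle F]=\mathbf E\langle\nabla F,h\rangle$, where $h_j=X^{(j)}(1-\theta_j^2)/2$ and $X^{(j)}$ is the $j$th coordinate of $X$.

This vector is independent of the training features, and $|h|\le\sqrt d/2$. The sub-Gaussian maximal inequality gives $\mathbf E\max_i|\langle h,X_i\rangle|\le\frac12\sqrt{2d\log2n}$. Therefore
$$\mathbf E\Big(F-\frac{\langle\theta,X\rangle}{4d}\Big)^2\ge\frac1{48d}-\frac{\mathbf E[\langle\theta,X\rangle F]}{2d}\ge\frac1{48d}\Big(1-3c\sqrt{\frac{2\log2n}d}\Big)=\frac1{96d}.$$
So some $\theta$ has at least this risk. ∎
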